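# The Limit of Optimal Branching for the Maximum Independent Set Problem on Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the search tree of a branching algorithm is governed by its branching rules. Gao, Wang, Zhang and Liu showed how to compute the best rule for a given subgraph in the maximum independent set problem, and observed about $1.0441^n$ branches on random 3-regular graphs. Their theorem needs an exact set covering solver, and it gives no bound on how good the best rule is. In this paper we address both points. We first approximate the optimal exponent to any fixed accuracy without the solver. We then determine the limit of optimal branching on tree-like regions. For the measure $n-2k$, where $k$ is the target size, the worst-case optimal branching factor tends to $\gamma_0=1.38027\ldots$, the positive root of $\gamma^4=\gamma^3+1$. No deterministic or randomized rule does better on the 3-regular tree. Together with the recent independence bound $22/49$ for large girth, this proves that $O(1.0335^n)$ branches suffice, both in expectation on random 3-regular graphs and in the worst case on subcubic graphs of large girth.

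## 1. Introduction

A branching algorithm solves a combinatorial problem by fixing a few variables in several ways and recursing on each choice [2]. Progress is recorded by a measure $\rho$ of the instance. If every rule has branching factor at most $\gamma$, the search tree has about $\gamma^{\rho}$ leaves at most.

The maximum independent set (MIS) problem has long been the test case for this method. Hand-designed rules of Xiao and Nagamochi give $O(1.1996^n)$ on general graphs [3] and $O(1.0836^n)$ on subcubic graphs [4]. Gao, Wang, Zhang and Liu [1] replaced hand design by optimization. They proved that the best rule on a given region can be found by repeatedly solving a weighted minimum set covering (WMSC) problem. Their experiments on random 3-regular graphs with up to 220 vertices fit $1.0441^n$ branches. Clinch, Gaspers, He, Mackenzie and Zhang [5] later interpreted fractional covers as randomized rules and generated a randomized $O^*(1.07625^n)$ algorithm for all subcubic graphs.

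The optimality theorem of [1] leaves two questions open. First, the WMSC problem is NP-hard, and its instances here can be exponentially large in the region. It is therefore unclear whether a nearly optimal deterministic rule can be found in less than doubly exponential time. Second, the theorem identifies the best rule without bounding its branching factor. It thus gives no guarantee on the search tree, and it does not say how much can be gained from larger regions.

We answer the first question in general and the second on tree-like regions.

- On a region with $r$ vertices, a rule whose exponent is within a factor $1+\varepsilon$ of the optimum can be found in time $2^{r^{O(1/\varepsilon)}}$ (Theorem 3.1).
- Our main result is that, for the measure $n-2k$, the worst optimal branching factor over balls in trees of minimum degree at least 3 converges to exactly $\gamma_0$ as the radius grows (Theorem 4.1).
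- The resulting algorithm has a proven bound on its number of branches (Theorem 5.1 and Corollary 5.2). On random 3-regular graphs the bound is $O(1.0421^n)$ with the published independence ratio of [14], and $O(1.0335^n)$ with that of the preprint [16].

Several ingredients are taken from earlier work. Our measure is twice the gap to the linear programming (LP) bound, the parameter used by Lokshtanov, Narayanaswamy, Raman, Ramanujan and Saurabh [6]. Harris and Narayanaswamy [7] combined this gap with a second parameter, as we do in Section 5. Recording that a solution must contain one or two vertices of a given set goes back to Robson [8]. The idea reappears in the tuples of [9], the confining sets of [4] and the packing constraints of [10]. Our contribution is to iterate such constraints to unbounded depth and to identify the exact limit.

The results concern branching rules and the search trees built from them. Subexponential algorithms for 3-SAT have recently been announced [17], and they would solve the MIS problem in time $2^{o(n)}$; see [18]. If they are correct, they supersede the running time implied by Corollary 5.2, along with all the running times quoted above. The statements about branching rules are unaffected. We do not improve the bound of [5] for subcubic graphs with many short cycles.

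Section 2 fixes the notation. Section 3 treats rule generation, Section 4 proves the main theorem, and Section 5 applies it to a branch-and-reduce algorithm. Section 6 concludes.

## 2. Preliminaries

### 2.1. The MIS problem

For a vertex set $J$, let $N(J)$ and $N[J]$ be its open and closed neighborhoods. Let $N_\ell[o]$ be the ball of radius $\ell$ around a vertex $o$. We write $\alpha(G)$ for the size of an MIS of $G$, and $\nu(G)$ for the largest number of vertex-disjoint cycles. The LP bound is
$$\alpha^*(G)=\max\Big\{\sum_v z_v:\ 0\le z_v\le1,\ z_u+z_v\le1\text{ for all }uv\in E(G)\Big\}.$$

**Lemma 2.1** (Nemhauser and Trotter [11]). *This program has an optimal solution with values in $\{0,\frac12,1\}$, computable in polynomial time. For every such optimal solution, some MIS contains all vertices of value 1.*

We use the following count twice.

**Lemma 2.2.** *Let $J\neq\emptyset$ and $Y$ be disjoint finite vertex sets in a forest. If every vertex of $J$ has at least two neighbors in $Y$, then $|Y|>|J|$.*

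*Proof.* The number of edges between $J$ and $Y$ is at least $2|J|$ and at most $|J|+|Y|-1$. ∎

### 2.2. Branching rules

An instance $(G,k)$ asks whether $\alpha(G)\ge k$. A *region* is a finite graph $R$ with a set $\partial R$ of boundary vertices. A *host* of $R$ is a finite graph that contains $R$ as an induced subgraph, such that only vertices of $\partial R$ have neighbors outside $R$.

A *clause* $c$ puts an independent set $S\subseteq V(R)$ into the solution and excludes some other vertices of $R$. Let $D$ consist of $N[S]$ and the excluded vertices. We write $c=(S,D)$, so that an independent set $I$ satisfies $c$ exactly when $I\cap D=S$. The corresponding branch is $(G-D,k-|S|)$. The clause is *connected* if $D$ induces a connected graph.

**Definition 2.3** (Valid rule). A *rule* is a set $\mathcal D$ of clauses. It is *valid* on $R$ if every host of $R$ has an MIS that satisfies a clause of $\mathcal D$.

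This agrees with the definition in [1], where a valid rule must cover one locally optimal configuration for each relevant boundary configuration. Such a cover works in every host by [1]. Conversely, take a relevant boundary configuration and attach two pendant vertices to each boundary vertex that it excludes. Every MIS of this host restricts to a locally optimal configuration with that boundary.

**Definition 2.4** (Branching factor). Suppose each clause $c$ decreases a measure by $\Delta\rho(c)$. The *branching factor* of $\mathcal D$ is the solution $\gamma\ge1$ of
$$\sum_{c\in\mathcal D}\gamma^{-\Delta\rho(c)}=1 .$$
It is $\infty$ if some $\Delta\rho(c)\le0$. A valid rule with the smallest branching factor is *optimal*.

## 3. Rule Generation without Integer Programming

In [1], the valid rules on $R$ are obtained as the covers of a set $\mathcal S$ of relevant boundary configurations by a set $\mathcal C$ of candidate clauses. If $R$ has $r$ vertices, then $|\mathcal S|\le2^r$ and $|\mathcal C|\le3^r$, and the covering instance can be built in time $2^{O(r)}$.

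In this section the measure is arbitrary, with given decreases $\Delta\rho(c)\in\{1,\dots,\Delta\}$. We combine partial enumeration, as in Sahni's knapsack algorithm [13], with greedy covering. A small increase of the exponent shrinks all small weights enough to absorb the logarithmic loss of the greedy algorithm.

**Theorem 3.1.** *Let $\gamma_*$ be the optimal branching factor, let $0<\varepsilon\le1$, and put $\lambda=2+2\ln|\mathcal S|$. A valid rule with branching factor at most $\gamma_*^{1+\varepsilon}$ can be found deterministically in time*
$$|\mathcal C|^{\lambda^{2/\varepsilon}}\,\mathrm{poly}(|\mathcal C|,|\mathcal S|,\Delta,1/\varepsilon).$$
*For $r\ge2$ this is at most $2^{r^{O(1/\varepsilon)}}\mathrm{poly}(\Delta)$.*

*Proof.* If one clause covers $\mathcal S$, return it. Otherwise $2^{1/\Delta}\le\gamma_*\le|\mathcal C|$. Try all values $\gamma=2^{(1+\varepsilon/3)^j/\Delta}\le|\mathcal C|^2$ with $j=0,1,\dots$, and set
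$$w(c)=\gamma^{-(1+\varepsilon/2)\Delta\rho(c)}.$$
For each such $\gamma$ and each set of at most $\lambda^{2/\varepsilon}$ clauses, complete the set to a cover by the greedy algorithm with weights $w$. Return the cover with the smallest branching factor.

The greedy algorithm has approximation ratio at most $1+\ln|\mathcal S|$ [12]. Its ratio is therefore at most $\lambda$ when the weights are rounded up by at most a factor 2.

One trial value satisfies $\gamma_*\le\gamma\le\gamma_*^{1+\varepsilon/3}$. For this value an optimal rule has $\sum_c\gamma^{-\Delta\rho(c)}\le1$. Call one of its clauses *large* if $\gamma^{-\Delta\rho(c)}>\lambda^{-2/\varepsilon}$. There are at most $\lambda^{2/\varepsilon}$ large clauses, so some trial starts with exactly these.

Every other clause of the optimal rule has $w(c)\le\gamma^{-\Delta\rho(c)}/\lambda$. The cover found in that trial therefore has weight at most
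$$\sum_{c\text{ large}}w(c)+\lambda\sum_{c\text{ not large}}w(c)\le\sum_c\gamma^{-\Delta\rho(c)}\le1 .$$
Its branching factor is at most $\gamma^{1+\varepsilon/2}\le\gamma_*^{1+\varepsilon}$. ∎

## 4. Optimal Branching Rules on Trees

From now on the measure is $\rho(G,k)=|V(G)|-2k$. A clause $c=(S,D)$ decreases it by
$$\delta(c)=|D|-2|S|.$$

### 4.1. The limiting branching factor

Let $T$ be an infinite, locally finite tree of minimum degree at least 3. We take $R=N_\ell[o]$, with the vertices at distance $\ell$ as its boundary, and regard the rest of $T$ as its environment.

We evaluate a clause after the usual removal of vertices of degree at most one. That is, while some $u\notin D$ has at most one neighbor outside $D$, we add $u$ to $S$ and $N[u]$ to $D$, in any fixed order. We call the result $\bar c$ and set $\Delta\rho(c)=\delta(\bar c)$.

Such a vertex $u$ has two neighbors in $D$. If $D\subseteq N_{\ell+1}[o]$, this forces $u\in N_\ell[o]$. Hence the process stays inside $N_{\ell+1}[o]$ and terminates. It also follows that $\bar c=c$ when $c$ is connected.

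Let $\Gamma_\ell$ be the supremum, over all $T$ and $o$, of the optimal branching factor on $N_\ell[o]$.

**Theorem 4.1.** *Let $\gamma_0=1.38027\ldots$ be the positive root of $\gamma^{-1}+\gamma^{-4}=1$. Then $\Gamma_\ell\to\gamma_0$ as $\ell\to\infty$. More precisely:*

*(a) For every $\gamma>\gamma_0$ there is an $\ell$ such that every ball $N_\ell[o]$, in every such tree, has a valid rule with branching factor at most $\gamma$. All its clauses are connected and have $D\subseteq N_\ell[o]$.*

*(b) Every valid rule on a ball of the 3-regular tree has branching factor at least $\gamma_0$.*

**Example.** Let $v$ have neighbors $u_1,u_2,u_3$ in the 3-regular tree. Branching on $v$ alone gives the vector $(1,2)$ and the factor $1.618$.

If no MIS contains $v$, then every MIS contains at least two of the $u_i$. In that case either some MIS contains $u_1$ and $u_2$, or some MIS omits one of them and contains its two other neighbors. This gives the vector $(2,3,6,6)$ and the factor $1.459$. Part (a) continues this reasoning recursively.

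### 4.2. Rules under a promise

Fix $x=1/\gamma$ with $\gamma>\gamma_0$. Then
$$x+x^4<1,\qquad x<0.7245. \tag{1}$$
The *weight* of a rule is $\sum_c x^{\delta(c)}$.

We identify a vertex of a rooted tree with the subtree below it. Let $u_1,\dots,u_j$ be disjoint rooted trees. A finite graph $H$ *contains them to depth $\ell$* if their vertices of depth at most $\ell$ induce the same forest in $H$, and those of depth less than $\ell$ have no further neighbors in $H$.

**Definition 4.2** ($t$-rule). A *$t$-rule* for $u_1,\dots,u_j$ is a finite set of clauses $(S,D)$ on this forest, each with $D$ finite and closed under taking parents, such that the following holds for all large $\ell$. If $H$ contains the trees to depth $\ell$ and **every** MIS of $H$ contains at least $t$ of the roots, then some MIS of $H$ satisfies one of the clauses.

Let $W_t(u_1,\dots,u_j)$ be the infimum of the weights of $t$-rules.

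The empty clause shows that $W_t\le1$. For a vertex $u$ with children $y_1,\dots,y_d$, where $d\ge2$, define
$$h(u)=W_0(u),\qquad A(u)=W_1(y_1,\dots,y_d),$$
$$U(u)=\prod_i h(y_i),\qquad B(u)=\prod_iA(y_i),$$
$$P(u)=x^{d-1}\prod_iU(y_i),\qquad F(u)=x^{d-1}B(u),\qquad E(u)=x\,W_2(y_1,\dots,y_d).$$
The last three are the weights we pay when $u$ lies in some MIS, in every MIS, and in no MIS, respectively.

**Lemma 4.3.** *For $1\le t<j$,*
$$h(u)\le P(u)+E(u),\qquad h(u)\le xU(u)+F(u), \tag{2}$$
$$W_t(u_1,\dots,u_j)\le P(u_1)W_{t-1}(u_2,\dots,u_j)+E(u_1)W_t(u_2,\dots,u_j), \tag{3}$$
*and for every $j\ge1$,*
$$W_j(u_1,\dots,u_j)\le F(u_1)\cdots F(u_j). \tag{4}$$

*Proof.* Suppose some MIS of $H$ satisfies $(S,D)$. Then $S\cup I$ is an MIS of $H$ for every MIS $I$ of $H-D$. So a promise about vertices outside $D$ that holds for every MIS of $H$ also holds for every MIS of $H-D$.

The subtrees hanging below $D$ are contained in $H-D$ to a depth that is smaller only by a constant. Rules for disjoint groups of subtrees can therefore be applied one after another, and their weights multiply.

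Let $u$ be a root with $d$ children. There are four situations.

- *Some MIS contains $u$.* Use the clause $(\{u\},N[u])$, which has $\delta=d-1$, followed by 0-rules for the grandchildren. This costs $P(u)$.
- *Some MIS avoids $u$.* Use $(\emptyset,\{u\})$, followed by 0-rules for the children. This costs $xU(u)$.
- *No MIS contains $u$.* Every MIS contains at least two children of $u$, since otherwise $u$ could be added or exchanged for a child. Use $(\emptyset,\{u\})$, followed by a 2-rule for the children. This costs $E(u)$.
- *Every MIS contains $u$.* For each child $y$, every MIS contains a child of $y$, since otherwise $u$ could be exchanged for $y$. Use $(\{u\},N[u])$, followed by a 1-rule for the children of each $y$. This costs $F(u)$.

The first and third situations are exhaustive, and so are the second and fourth. This proves (2).

For (3), apply the first or third situation to $u_1$. Every MIS of the remaining graph then contains at least $t-1$ or at least $t$ of the other roots, respectively. For (4), apply the fourth situation to each root. ∎

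### 4.3. Construction of the rules

We first consider rooted trees in which every vertex has two or three children. Call a vertex *light* if it has two children and *heavy* if it has three. A light vertex has *type $i$* if exactly $i$ of its children are heavy.

Let $\mathcal F$ be a family of such trees, closed under passing to subtrees. With arguments ranging over copies of members of $\mathcal F$, and with $\sup\emptyset=0$, put
$$a=\sup W_1(u,v),\qquad m=\sup W_2(u,v,w),$$
$$b=\sup_{u\text{ light}}B(u),\qquad s=\sup_{u\text{ light}}A(u)B(u).$$
For $i=1,2$, let $a_i$ be the supremum of $W_1(u,v)$ when exactly $i$ of the two arguments are heavy. All these numbers are at most 1.

The definitions and (4) give
$$\begin{aligned}
u\text{ heavy}:&\quad P(u)\le x^2,\quad F(u)\le x^2,\quad E(u)\le xm,\\
u\text{ of type }i:&\quad P(u)\le x,\quad F(u)=xB(u)\le xa^{2-i},\quad E(u)\le x^{3+i}\prod_{y}B(y),
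\end{aligned}\tag{5}$$
where $y$ ranges over the light children of $u$.

**Lemma 4.4.** *The following inequalities hold. The terms in square brackets may be omitted if $\mathcal F$ has no vertex of type 2.*
$$\begin{aligned}
a_2&\le x^2+x^3m,\\
a_1&\le\min\big\{x+x^5,\ \max\{[x+x^7],\ x+x^6b,\ x^2+x^2ma^2\}\big\},\\
s&\le\max\{[a_2],\ a_1a,\ a^3\},\\
a&\le\max\{a_1,\ a_2,\ [x+x^6],\ x+x^5ba,\ x+x^4s^2\},\\
m&\le\max\{x^2a/(1-x^3),\ xa+x^7,\ xa+x^6a^2,\ xa+x^5s^2a^2\}.
\end{aligned}$$

*Proof.* By (3) and (4), for any order of the arguments,
$$W_1(u,v)\le P(u)+E(u)F(v),\qquad W_2(u,v,w)\le P(u)W_1(v,w)+E(u)F(v)F(w). \tag{6}$$
We insert (5) into these bounds.

Two heavy arguments give the bound on $a_2$. For $a_1$, putting the light argument first gives $x+x^5$ for any type, $x+x^6b$ for type 1, and $x+x^7$ for type 2. For type 0, putting the heavy argument first gives $x^2+x^2ma^2$.

The three terms for $s$ come from types 2, 1 and 0, in this order.

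For $a$, it remains to treat two light arguments. If one has type 2, put it first to get $x+x^6$. Otherwise, if one has type 1, put it first to get $x+x^5ba$. If both have type 0, with children $y_1,y_2$ and $y_3,y_4$, then
$$W_1(u,v)\le x+x^4B(y_1)B(y_2)A(y_3)A(y_4),$$
and the same holds with the two pairs exchanged. The geometric mean of the two products is at most $s^2$, which gives $x+x^4s^2$.

For $m$, a heavy first argument gives $x^2a+x^3m$. If this is the largest of the bounds, then $m\le x^2a/(1-x^3)$. Now let all three arguments be light. One of type 2, put first, gives $xa+x^7$. Otherwise one of type 1 gives $xa+x^6a^2$. If all have type 0, with children $y_1,\dots,y_6$, then the geometric mean over the three choices of the first argument gives
$$xa+x^5\Big(\prod_{i=1}^6B(y_i)A(y_i)^2\Big)^{1/3}\le xa+x^5s^2a^2. \qquad ∎$$

All right-hand sides increase with $x$, so the numerical bounds below are evaluated at $x=0.7245$. We also use the following consequence of convexity.

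$(\ast)$ *Let $\psi$ be convex, with $\psi(t_1)<t_1$ and $\psi(t_2)<t_2$ for some $t_1<t_2$. If $z\le t_2$ and $z\le\psi(z)$, then $z<t_1$.*

**Lemma 4.5.** *For every family $\mathcal F$, we have $a\le0.913$, $m\le0.783$ and $a_2\le0.823$.*

*Proof.* With $m,b\le1$, Lemma 4.4 gives $a_2\le0.906$, $a_1\le0.925$, and $a\le\psi(a)$ for the convex function
$$\psi(t)=\max\big\{0.925,\ x+x^4\max\{0.906,\ 0.925t,\ t^3\}^2\big\}.$$
We have $\psi(0.951)<0.951$. The strict inequality in (1) gives $\psi(1)<1$. Hence $a<0.951$ by $(\ast)$, and $s\le0.906$.

Now read the table row by row, from left to right. Each further entry is an upper bound obtained from Lemma 4.4, using $b\le1$ and the latest bounds on the other quantities.

| $s$ | $a$ | $m$ | $a_2$ | $a_1$ |
|---|---|---|---|---|
| 0.906 | 0.951 | 0.838 | 0.844 | 0.923 |
| 0.878 | 0.937 | 0.814 | 0.835 | 0.901 |
| 0.845 | 0.922 | 0.791 | 0.826 | 0.878 |
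| 0.826 | 0.913 | 0.783 | 0.823 | 0.870 |

The last row proves the lemma. ∎

**Lemma 4.6.** *Every infinite tree with all degrees in $\{3,4\}$ can be rooted at a vertex $v$ with $h(v)<1$.*

*Proof.* After rooting, the other vertices of degree 3 are light and those of degree 4 are heavy.

*Case 1: some vertex $v$ of degree 3 has two neighbors $w_1,w_2$ of degree 4.* Root the tree at $v$, and let $u$ be the third child. Apply (2), then (6) with $w_1$ first, and then (6) to the pair $(u,w_2)$. This gives
$$\begin{aligned}
h(v)&\le x^2U(u)+x\big(x^2W_1(u,w_2)+x^3mF(u)\big)\\
&\le x^2U(u)+x^3P(u)+x^5E(u)+x^4mF(u).
\end{aligned}$$
By (5) and Lemma 4.5 we obtain the following bounds.

| Vertex $u$ | Bound on $h(v)$ | At most |
|---|---|---|
| heavy | $x^2+x^5+2x^6m$ | 0.952 |
| type 2 | $x^2+x^4+x^{10}+x^5m$ | 0.997 |
| type 1 | $x^2+x^4+x^9+x^5ma$ | 0.999 |
| type 0, no child of type 2 | $x^2+x^4+x^8a^2+x^5ma^2$ | 0.995 |
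| type 0, a child $y$ of type 2 | $x^2(x+x^5)+x^4+x^8+x^5ma^2$ | 0.967 |

The last row uses $U(u)\le h(y)\le P(y)+E(y)\le x+x^5$.

*Case 2: all degrees are 4.* Take any root $v$. Each child of $v$ has three heavy children, so its value of $h$ is at most $0.952$ by the first row above. Then (2) gives $h(v)\le0.952^4x+x^3<0.98$.

*Case 3: there is a vertex $v$ of degree 3, and Case 1 does not apply.* Root the tree at $v$, and let $\mathcal F$ be the family of its proper subtrees. This family has no vertex of type 2. So every light vertex has a light child, and $b\le a$.

We first improve the bound on $a$. Put
$$\phi(t)=\max\{x+x^6t,\ x^2+0.783x^2t^2\}.$$
Lemmas 4.4 and 4.5 give $a_1\le\phi(a)$ and $a\le\psi(a)$, where
$$\psi(t)=\max\big\{0.823,\ \phi(t),\ x+x^5t^2,\ x+x^4\max\{t\phi(t),t^3\}^2\big\}$$
is convex for $t\ge0$. Since $\psi(0.913)<0.898$ and $\psi(0.879)<0.8789$, property $(\ast)$ gives $a<0.879$. Lemma 4.4 then gives, in turn,
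$$a_1\le0.852,\qquad s\le0.749,\qquad m\le0.749,\qquad a_2\le0.810.$$

Next we show that $b<0.85$. Suppose that $0.85\le b\le0.879$. Since $b>x$, every light $u$ has $E(u)\le x^3b^2$ by (5). Let $w$ be heavy.

- If $w$ has a light child, then (3) gives $A(w)\le x+x^3b^2a$.
- If all its children are heavy, then (3) gives $A(w)\le x^2+xma_2<0.965$.

In both cases $A(w)\le0.7245+0.3343b^2$. The same bound holds for light $w$, where $A(w)\le a$. Every light vertex has a light child, so
$$b\le0.879\,(0.7245+0.3343b^2).$$
The right-hand side is convex. It is below $0.8492$ at $b=0.85$ and below $0.864$ at $b=0.879$. By $(\ast)$ this contradicts $b\ge0.85$.

Finally, let $h_*$ be the supremum of $h$ over the light vertices. Every light $y$ has $U(y)\le h_*$. Applying (2) to types 0 and 1 gives
$$h_*\le\max\{xh_*^2+x^3b^2,\ xh_*+x^4b\}\le\max\{xh_*^2+0.2748,\ xh_*+0.2342\}.$$
The last expression is below 1 at $h_*=1$ and below $0.858$ at $h_*=0.86$. Thus $h_*<0.86$ by $(\ast)$.

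The root has at least two light children. Hence (2) gives
$$h(v)\le xh_*^2+x^2a^2<0.95. \qquad ∎$$

*Proof of Theorem 4.1(a).* Call a ball *good* if it has a valid rule of weight less than 1 whose clauses are connected and lie inside the ball. Such a rule has branching factor less than $\gamma$. If a ball is good, so is every larger ball with the same center.

Let all degrees of $T$ be 3 or 4. Lemma 4.6 gives a 0-rule of weight less than 1 at some root. Its sets $D$ are closed under taking parents, so they are connected. Hence all sufficiently large balls around $o$ are good.

There are only finitely many balls of each radius in such trees. If balls of arbitrarily large radius failed to be good, König's lemma would give a tree $T$ and a vertex $o$ with no good ball around $o$. So one radius $\ell$ works for all these trees.

Now let $T$ be arbitrary. If $N_{\ell-1}[o]$ contains a vertex of degree at least 5, branching on that vertex has weight at most $x+x^4<1$. Otherwise $N_\ell[o]$ is also a ball in a tree with degrees 3 and 4. ∎

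### 4.4. The matching lower bound

*Proof of Theorem 4.1(b).* In this proof $x=1/\gamma_0=0.72449\ldots$ and $p=x^4=1-x$. Let $\mathcal D$ be valid on $R=N_\ell[o]$ in the 3-regular tree.

Call an independent set $\sigma$ of the tree *rigid* if every vertex outside $\sigma$ has at least two neighbors in $\sigma$. We show that $\mathcal D$ covers every rigid set, and that a suitable random rigid set satisfies any given clause with small probability.

*Step 1: every rigid set satisfies a clause of $\mathcal D$.* Start from $R$, and repeatedly add all neighbors of every present vertex outside $\sigma$. The components of the complement of $\sigma$ have at most two vertices, so this produces a finite host $H$.

Let $I$ be independent in $H$, with $J=I\setminus\sigma\ne\emptyset$. By Lemma 2.2, $J$ has more than $|J|$ neighbors in $\sigma\cap V(H)$, and none of them lies in $I$. Hence $\sigma\cap V(H)$ is the unique MIS of $H$. By validity it satisfies a clause $c$ of $\mathcal D$.

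A vertex with two neighbors outside $\sigma$ lies in $\sigma$. Therefore $\sigma$ also satisfies $\bar c$.

*Step 2: a random rigid set.* Root the tree at a vertex at distance $\ell+3$ from $o$. Put the root in $\sigma$ and continue downward with independent choices, as follows.

- The children of a vertex in $\sigma$ are outside $\sigma$.
- If a vertex and its parent are both outside $\sigma$, both of its children are in $\sigma$.
- If a vertex is outside $\sigma$ and its parent is in $\sigma$, both children are in $\sigma$ with probability $1-2p$. Each of the two outcomes with exactly one child in $\sigma$ has probability $p$.

The result is rigid. We claim that every clause satisfies
$$\Pr(\sigma\text{ satisfies }\bar c)\le x^{\delta(\bar c)}. \tag{7}$$
With Step 1 this gives $\sum_{c\in\mathcal D}x^{\Delta\rho(c)}\ge1$, which proves (b).

*Step 3: a recursion for the probability.* Write $\bar c=(S,D)$. A vertex outside $D$ has no neighbor in $S$ and at most one neighbor in $D$.

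For a non-root vertex $u$ with subtree $T_u$, consider the probability that $\sigma$ agrees with $\bar c$ on $T_u$, divided by $x^{|D\cap T_u|-2|S\cap T_u|}$. Denote this ratio by

- $\xi_u$, if the process starts with $u$ outside $\sigma$ and its parent in $\sigma$;
- $\eta_u$, if it starts with $u$ in $\sigma$;
- $\zeta_u$, if it starts with both $u$ and its parent outside $\sigma$.

Let $y,z$ be the children of $u$, and put
$$Q_u=(1-2p)\eta_y\eta_z+p(\eta_y\zeta_z+\zeta_y\eta_z).$$
Then
$$(\xi_u,\eta_u,\zeta_u)=\begin{cases}
(Q_u,\ \xi_y\xi_z,\ \eta_y\eta_z)&u\notin D,\\
(Q_u/x,\ 0,\ \eta_y\eta_z/x)&u\in D\setminus S,\\
(0,\ x\xi_y\xi_z,\ 0)&u\in S.
\end{cases}$$
Consider the polygon
$$\mathcal K=\{(\eta,\zeta):\ \eta,\zeta\ge0,\ \ x\eta+p\zeta\le1,\ \ (1-2p)\eta+p\zeta\le x\}.$$
Its vertices are $(0,0)$, $(1/x,0)$, $(1,1)$ and $(0,x^{-3})$. On pairs of these vertices, the bilinear form defining $Q_u$ takes only the values $0$, $x$, $1$ and $(1-2p)/x^2<1$. So $Q_u\le1$ whenever the pairs $(\eta,\zeta)$ of both children lie in $\mathcal K$.

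*Step 4: invariants.* We prove by induction toward the root that

1. $(\eta_u,\zeta_u)\in\mathcal K$ for every $u$;
2. $\xi_u\le1/x$ for $u\in D\setminus S$;
3. $\xi_u\le1$ and $(1-2p)\xi_u^2+p\eta_u^2\le x$ for $u\notin D$.

If $T_u$ misses $D$, the triple is $(1,1,1)$ and the claims hold. In the inductive step, claim 1 for the children gives $Q_u\le1$, and hence both bounds on $\xi_u$.

If $u\in D\setminus S$, then $\eta_u=0$ and $\zeta_u\le x^{-3}$. If $u\in S$, both children lie in $D\setminus S$, so $\eta_u\le1/x$ and $\zeta_u=0$. Claim 1 holds in both cases.

Suppose $u,y,z\notin D$. Then $\eta_u\le1$, which gives claim 3. The Cauchy–Schwarz inequality and claim 3 for the children give
$$(1-2p)\eta_u+p\zeta_u=(1-2p)\xi_y\xi_z+p\eta_y\eta_z\le x .$$
Adding $p\eta_u\le p$ gives $x\eta_u+p\zeta_u\le1$. So claim 1 holds.

It remains to treat $u,z\notin D$ with $y\in D\setminus S$. Here $\zeta_u=0$ and $\eta_u\le1/x$, so claim 1 holds. Let $\eta',\eta''$ be the values of $\eta$ at the children of $y$, and put $\theta=\eta'\eta''\le x^{-2}$. Then $\xi_u=x^3\theta\eta_z$ and $\eta_u=Q_y\xi_z/x$. Therefore
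$$(1-2p)\xi_u^2+p\eta_u^2=x^2Q_y^2\,\xi_z^2+(1-2p)x^6\theta^2\,\eta_z^2 .$$
The right-hand side is linear in $(\xi_z^2,\eta_z^2)$ with nonnegative coefficients. By claim 3 for $z$, it suffices to bound it at the points $(0,x^{-3})$ and $(1,1)$.

At the first point it is at most $(1-2p)/x<x$. At the second point we distinguish two cases.

- If $\theta\le1.7$, the value is at most $0.525+0.065\cdot1.7^2<x$.
- If $\theta>1.7$, then $\eta',\eta''>1.7x>1.23$. The inequality $p\zeta\le1-x\eta$ at both children of $y$ gives
$$Q_y\le1-(\eta'-1)(\eta''-1)<0.95 .$$
Since $(1-2p)x^2<0.236$, the value is at most $0.525\cdot0.95^2+0.236<x$.

This completes the induction.

The child $u$ of the root in the direction of $o$ lies outside $D$, and $D\subseteq T_u$. Hence $\Pr(\sigma\text{ satisfies }\bar c)=x^{\delta(\bar c)}\xi_u$. Claim 3 now proves (7). ∎

The same proof covers randomized rules in the sense of [5]. Such a rule gives the clauses weights $w_c\ge0$ so that the correct branches always have total weight at least 1. Step 1 and (7) then give $\sum_cw_c\gamma_0^{-\Delta\rho(c)}\ge1$.

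## 5. Branch-and-Reduce with a Proven Bound

### 5.1. The algorithm

Put $g(G,k)=2\alpha^*(G)-2k$. An instance with $g<0$ has no solution. No clause increases $g$, because $\alpha^*(G)\ge|S|+\alpha^*(G-D)$.

We use two standard reductions [6, 9], with priority given to the first.

- **LP reduction.** If a half-integral optimum has a nonempty set $S$ of vertices of value 1, pass to $(G-N[S],k-|S|)$. Such an optimum exists exactly when $\alpha^*(G)=1+\alpha^*(G-N[v])$ for some $v$, so it can be found in polynomial time.
- **Degree-2 reduction.** Let $u$ have degree 2. If its neighbors are adjacent, delete $N[u]$. Otherwise contract $N[u]$ to one vertex. In both cases decrease $k$ by 1.

Both reductions preserve the answer and produce minors of $G$. Neither increases $g$. For the contraction, a value $z$ on the new vertex lifts to $z$ on both neighbors of $u$ and $1-z$ on $u$.

In a reduced graph $H$ we have $\alpha^*(H)=|V(H)|/2$, so $g=\rho$. Moreover,
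$$|N(J)|>|J|\quad\text{for every nonempty independent set }J. \tag{8}$$
Otherwise the values 1 on $J$, 0 on $N(J)$ and $\frac12$ elsewhere would be optimal. In particular, all degrees in $H$ are at least 3.

Fix $x<1/\gamma_0$ and $0<\tau\le1$. Let $\ell$ be the radius from Theorem 4.1(a) for $\gamma=1/x$, and set
$$d_0=\lceil4/\tau\rceil,\qquad K=\lceil d_0^{\ell+1}/\tau\rceil,\qquad L=\ell+2K+1 .$$
There are finitely many balls of radius $\ell$ with degrees at most $d_0$, so their rules can be tabulated in advance.

> **Algorithm 1.** Decide whether $\alpha(G)\ge k$.
>
> 1. Apply the reductions exhaustively, and call the result $(H,k)$. If $g(H,k)<0$, answer no.
> 2. If a vertex has degree greater than $d_0$, branch on including or excluding it.
> 3. Otherwise, if some ball $N_L[o]$ induces a tree, branch with the rule of Theorem 4.1(a) on $N_\ell[o]$.
> 4. Otherwise solve $H$ by exhaustive branching.

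To find an MIS, run the algorithm for $k=\lfloor\alpha^*(G)\rfloor,\lfloor\alpha^*(G)\rfloor-1,\dots$ until it succeeds, and undo the reductions.

**Theorem 5.1.** *For every $\varepsilon>0$ there are parameters $x,\tau$ and a constant $C$ such that this procedure finds an MIS of every $n$-vertex graph $G$ with*
$$O\big(\gamma_0^{\,2(\alpha^*(G)-\alpha(G))}\,(1+\varepsilon)^n\,C^{\nu(G)}\big)$$
*branches. It is deterministic, and uses polynomial space and polynomial time per branch.*

*Proof.* Correctness follows from the validity of the rules and reductions. We count branches with the potential
$$\Phi=g(H,k)+\tau|V(H)|,$$
evaluated after Step 1. Neither of its two terms ever increases.

In Step 2, excluding $v$ leaves a graph in which $|N(J)|\ge|J|$ for all independent $J$, by (8). Its LP value is $(|V(H)|-1)/2$ by Lemma 2.1, so $g$ drops by 1. Including $v$ deletes more than $4/\tau$ vertices. The two branches thus decrease $\Phi$ by at least 1 and 4.

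In Step 3, we claim that each clause $c=(S,D)$ decreases $\Phi$ by at least $\delta(c)$. Put $H'=H-D$. If $\alpha^*(H')=|V(H')|/2$, then $g$ drops by $\delta(c)$.

Otherwise the LP reduction applies to $H'$, and the set $S'$ that it uses satisfies $|S'|>|N_{H'}(S')|$. Some component of the bipartite graph between $S'$ and $N_{H'}(S')$ therefore has sides $J\subseteq S'$ and $N_{H'}(J)$ with
$$|J|>|N_{H'}(J)|.$$
By (8), $J$ has a neighbor in $D$.

Suppose $|J|\le K$. Then this component has fewer than $2K$ vertices, so it lies in the tree $N_L[o]$. Both the component and $D$ are connected, so only one edge joins them. Every vertex of $J$ thus has at least two neighbors in $H'$, which contradicts Lemma 2.2.

Hence the reduction deletes more than $K$ vertices, and $\Phi$ drops by at least $\tau K\ge|D|\ge\delta(c)$. This proves the claim.

It follows that, in Steps 2 and 3, the sum of $x^{-\Phi}$ over the children of a node is at most its value at the node. A node that survives Step 1 has $\Phi\ge0$. So each level of the recursion has at most $x^{-g(G,k)-\tau n}$ surviving nodes. There are at most $n+1$ levels, and each node has boundedly many children.

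In Step 4, every ball of radius $L$ contains a cycle. Choose a maximal set of vertices at pairwise distance greater than $2L$. Their balls of radius $L$ are disjoint, so there are at most $\nu(H)$ of them. Also $\nu(H)\le\nu(G)$, since $H$ is a minor of $G$. The balls of radius $2L$ around the chosen vertices cover $H$, so
$$|V(H)|\le d_0^{2L+1}\nu(G).$$
Step 4 therefore uses $O(C^{\nu(G)})$ branches for a constant $C$.

Every value of $k$ that is tried has $g(G,k)\le2(\alpha^*(G)-\alpha(G))\le2n$. Taking $x$ close to $1/\gamma_0$ and $\tau$ small proves the theorem. ∎

### 5.2. Comparison with earlier bounds

Call $\beta\le\frac12$ *admissible* if there is a $q$ such that every 3-regular graph $G$ of girth at least $q$ has $\alpha(G)\ge\beta|V(G)|$. Csóka, Gerencsér, Harangi and Virág [14] proved that $0.4361$ is admissible. Csóka [15] obtained $0.4453$ by solving a system of differential equations numerically. The recent preprint [16] gives $22/49$.

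**Corollary 5.2.** *Let $\beta>0$ be admissible and let $\gamma>\gamma_0^{1-2\beta}$. With suitable parameters, the procedure of Theorem 5.1 uses $O(\gamma^n)$ branches on every subcubic graph of sufficiently large girth. It also uses $O(\gamma^n)$ branches in expectation on a uniformly random 3-regular graph. For $\beta=22/49$ one may take $\gamma=1.0335$.*

*Proof.* The ratio $\beta$ also holds for every subcubic graph $G_1$ of girth at least $q$. To see this, let $f=\sum_v(3-\deg v)$ and suppose $f>0$. Take an $f$-regular graph of girth at least $q$ [19]. Replace each of its vertices by a copy of $G_1$, and attach its edges so that all degrees become 3. The result has girth at least $q$, and an MIS of it occupies at least a fraction $\beta$ of some copy.

Now let $G$ be any subcubic graph. The LP reduction preserves $\alpha^*-\alpha$, and repeating it leaves an induced subgraph $G'$ with $\alpha^*(G')=|V(G')|/2$. Delete from $G'$ the vertices of a maximal family of disjoint cycles of length less than $q$. This removes at most $q\nu(G)$ vertices and leaves girth at least $q$. Consequently
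$$2(\alpha^*(G)-\alpha(G))\le(1-2\beta)n+q\,\nu(G). \tag{9}$$
By Theorem 5.1, the number of branches is $O(\gamma_1^nC_1^{\nu(G)})$ for some constants $\gamma_1<\gamma$ and $C_1\ge1$.

Choose $j$ with $\gamma_1C_1^{1/j}\le\gamma$. Let $\nu_j$ be the largest number of disjoint cycles of length at most $j$. Since $\nu(G)\le n/j+\nu_j$, the number of branches is $O(\gamma^nC_1^{\nu_j})$. This proves the first claim for girth greater than $j$.

For the second claim, use the configuration model on $3n$ half-edges. It is simple with probability bounded away from zero, and it is uniform when conditioned on being simple [20].

A cycle of length $i$ can be specified in at most $(6n)^i$ ways. Disjoint cycles of total length $e\le n$ prescribe $e$ pairs, which are all present with probability
$$\prod_{i=0}^{e-1}(3n-2i-1)^{-1}\le n^{-e}.$$
With $\Lambda=\sum_{i=1}^j6^i$, we obtain $\Pr(\nu_j\ge t)\le\Lambda^t/t!$. Hence $\mathbb E\,C_1^{\nu_j}\le\exp(C_1\Lambda)$, which does not depend on $n$. Conditioning on simplicity changes this bound by a constant factor. ∎

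The table compares branching algorithms on random 3-regular graphs. The algorithm of [6] takes time $O^*(2.3146^{\alpha^*-\alpha})$, and its entry is obtained by inserting (9). The corresponding base in Theorem 5.1 is $\gamma_0^2<1.906$.

| Method | Base of the exponential | Status |
|---|---|---|
| Clinch et al. [5] | 1.07625 | proved for all subcubic graphs, randomized |
| Xiao and Nagamochi [4] | 1.0487 | fitted in [1] |
| Gao et al. [1] | 1.0441 | fitted for $n\le220$ |
| Lokshtanov et al. [6], $\beta=22/49$ | 1.0438 | follows from (9) and [16] |
| Corollary 5.2, $\beta=0.4361$ | 1.0421 | proved using [14] |
| Corollary 5.2, $\beta=0.4453$ | 1.0359 | proved using [15] |
| Corollary 5.2, $\beta=22/49$ | **1.0335** | proved using [16] |

Unlike the solver of [1], Algorithm 1 prunes with the LP bound. Our bounds are asymptotic and involve large constants, so they make no prediction for the graph sizes tested in [1].

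## 6. Conclusion

We showed that nearly optimal branching rules can be generated without an exact set covering solver, and we determined what optimal rules achieve on large tree-like regions. For the measure $n-2k$, the limiting branching factor is exactly $\gamma_0$, and the 3-regular tree is an extremal environment. This yields a proven bound on the average number of branches for 3-regular graphs that is smaller than the earlier fitted value.

Two questions remain. The first is whether the construction extends to graphs with many short cycles, which could improve the worst-case bound for branching on subcubic graphs. The second concerns the degrees created by reductions. Theorem 4.1(b) limits a single rule in a 3-regular environment, but contractions produce vertices of higher degree as the search proceeds. An analysis that follows these degrees might lower the average exponent further.
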